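# A Short Proof and a Counterexample for Resilient Projection-based Consensus Actor-critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figura, Lin, Liu and Gupta proposed a decentralized actor-critic algorithm that projects received parameters onto the current feature vector and trims the resulting scalars. Their main result asserts that, on a $(2H+1)$-robust network with $H$ Byzantine agents, the cooperative estimates reach a bounded consensus and the policies approach a neighborhood of a stable equilibrium. We show that this is false in general: on a fixed robust graph, with equal weights and identical rewards, an attack makes the critics diverge exponentially. We then give a short proof of a corrected theorem. It covers tabular features on every robust graph, arbitrary features on the complete graph with equal weights, and arbitrary features on every robust graph if the scalar trimming step is repeated a fixed number of times. The estimation error is at most a constant times the spread of the rewards. The proof uses no theorem from stochastic approximation.

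## 1 Introduction

In decentralized multi-agent reinforcement learning, agents share an environment, keep their rewards private, and learn by exchanging parameters with their neighbors. A Byzantine agent can corrupt this exchange by reporting whatever it likes. Figura, Lin, Liu and Gupta (2021), called FLLG below, defend against such agents by reducing each received vector to one number and discarding the extreme numbers. Their main result consists of the three theorems in their Section 4.2, on the critic, the reward estimate and the actor.

Their proof rewrites the trimmed average as a stochastic matrix and bounds a spectral radius. It then invokes a stability criterion, differential-inclusion theorems for Markov noise and for constrained iterates, and the two-timescale principle. This paper starts from the question

> *Can convergence be read directly from the update equations?*

It can, but the statement must first be corrected. **We do not prove the result as FLLG state it, because it is false in that generality.** Trimming shrinks the range of a list of numbers but can increase its variance. An attacker can accumulate such increases along non-orthogonal feature directions.

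### 1.1 Relevant Work

The algorithm descends from Zhang et al. (2018), whose separation of the parameters into average and disagreement we keep. Its trimming rule is the W-MSR rule of LeBlanc et al. (2013). A journal version of FLLG (Ye et al., 2024) announces the same bounded consensus in its abstract. We have not checked whether its hypotheses differ, and all our comparisons concern the arXiv version.

Wu et al. (2020) analyze temporal-difference learning with coordinate-wise trimming. Hairi et al. (2024) show that exact evaluation of the team average is generally impossible in the presence of Byzantine agents. Lee and Panagou (2026) obtain exact convergence under a weaker attack model, and note that the neighborhoods in earlier results are hard to quantify. Mahadevan et al. (2026) prove stability of general two-timescale recursions with Markov noise by rescaling the iterates.

Several of our ingredients are classical:

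- Lemma 2 is the argument of LeBlanc et al. with an error term added.
- Inequality (1) is due to Tsitsiklis and Van Roy (1997).
- Lemma 9 is the occupation-measure argument of Derman (1970), used in stochastic approximation by Borkar (2006).
- The compactness argument for the actor follows Kushner and Clark (1978) and Benaïm et al. (2005).

Variance bounds for other robust averages appear in Allouah et al. (2023) and Gaucher et al. (2024). Olshevsky and Tsitsiklis (2008) showed that scalar consensus need not admit a quadratic Lyapunov function, which is the phenomenon behind our counterexample.

### 1.2 Contributions

Our first contribution is a direct proof of the corrected result (Theorems 5 and 6). It rests on one observation. Over a window of time, the transition frequencies are close to those of *some* stationary policy, however fast the actual policy changes. Every stationary policy makes the averaged critic contract. One estimate therefore gives both boundedness and convergence while the actor is running, and the same observation handles the actor. The analytic tools are convergence of $L^2$-bounded martingales, Gronwall's inequality and the Arzelà–Ascoli theorem.

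Our second contribution is the counterexample (Theorem 8), which shows that the hypothesis we add on the consensus step cannot be dropped.

### 1.3 Paper Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 states the convergence results, and Section 5 gives the counterexample. The proofs for Section 4 are in Appendix A, and the lemma on windows is in Appendix B.

## 2 Background

### 2.1 Networked Markov Decision Process

There are $N$ agents. Of these, $n$ are cooperative and form the set $\mathcal N^+$, and the others are Byzantine. The states $s$ and joint actions $a$ range over finite sets. The transition law is $p(s'|s,a)$ and the discount factor is $\gamma\in[0,1)$. Cooperative agent $i$ receives the reward $r^i(s,a)$. The team-average reward and the *spread* of the rewards are
$$\bar r=\frac1n\sum_{i\in\mathcal N^+}r^i,\qquad \sigma=\max_{i\in\mathcal N^+,\,s,\,a}|r^i(s,a)-\bar r(s,a)|.$$

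Let $\mathcal F_t$ be the history just before $a_t$ is drawn. Given $\mathcal F_t$, the action has law $\pi_t(\cdot|s_t)$. Here $\pi_t$ is the product of the cooperative policies $\pi^i(\cdot|\cdot\,;\theta^i_t)$ and an $\mathcal F_t$-measurable Byzantine policy $\pi_t^-$. We write $\xi_t=(s_t,a_t,s_{t+1})$.

**Assumption 1.** Each $\pi^i$ is positive and continuously differentiable in $\theta^i$ on a compact box $\Theta^i$. Almost surely, $\pi^-_t$ converges to a fixed positive policy $\pi^-_*$. The state chain is irreducible under positive policies.

Put $\Theta=\prod_i\Theta^i$, and let $\pi_\theta$ be the joint policy given by $\theta\in\Theta$ and $\pi_*^-$. A positive joint policy $\pi$ has a unique stationary distribution $d_\pi$. Both $d_\pi$ and
$$\mu_\pi(s,a,s')=d_\pi(s)\,\pi(a|s)\,p(s'|s,a)$$
are continuous in $\pi$.

### 2.2 Function Approximation and the Limiting ODE

Agent $i$ approximates the value function by $\phi(s)^Tv^i$ and the team-average reward by $f(s,a)^T\lambda^i$.

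**Assumption 2.** The vectors $\phi(s)$ are nonzero and span their space. The same holds for the vectors $f(s,a)$.

The algorithm divides by the norms of these vectors, which is why they must be nonzero. We treat both estimates at once and write $x$ for either $v$ or $\lambda$. For a transition $\xi=(s,a,s')$, set
$$(u,u')=\begin{cases}(\phi(s),\gamma\phi(s'))&\text{if }x=v,\\ (f(s,a),0)&\text{if }x=\lambda,\end{cases}\qquad A(\xi)=u(u'-u)^T,\qquad b(\xi)=\bar r(s,a)\,u.$$
Let $A_\pi$ and $b_\pi$ be the means of $A$ and $b$ under $\mu_\pi$. Since $s$ and $s'$ have the same law, the Cauchy–Schwarz inequality gives
$$x^TA_\pi x\le-(1-\gamma)\,\mathbb E_{\mu_\pi}(u^Tx)^2<0\qquad(x\ne0).\tag{1}$$
Thus $x_\pi=-A_\pi^{-1}b_\pi$ is well defined and continuous in $\pi$. The points $v_\pi$ and $\lambda_\pi$ are the fixed points $v_\pi^+$ and $\lambda_\pi^+$ of FLLG.

Define $G=(G^i)_{i\in\mathcal N^+}$ and its mean $h$ by
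$$G^i(\xi,\theta)=\big(f(s,a)^T\lambda_{\pi_\theta}+(\gamma\phi(s')-\phi(s))^Tv_{\pi_\theta}\big)\nabla\log\pi^i(a^i|s;\theta^i),\qquad h(\theta)=\mathbb E_{\mu_{\pi_\theta}}G(\xi,\theta).$$
Both are continuous in $\theta$. The ODE of FLLG is
$$\dot\theta=\Psi_\Theta[h(\theta)].\tag{2}$$
Its solutions are the absolutely continuous paths in $\Theta$ for which $h(\theta)-\dot\theta$ lies in the outward normal cone at almost every time. Their speed is at most $\max\|h\|$. We do not need uniqueness of solutions.

## 3 Algorithm

**Definition 1.** A set of nodes is *$k$-reachable* if one of its members has at least $k$ in-neighbors outside the set. A graph is *$k$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $k$-reachable.

In a *trimming round*, each cooperative agent $i$ holds a number $y^i$ and receives a number from each in-neighbor. Cooperative neighbors send their own numbers, and Byzantine neighbors send anything. Agent $i$ discards the $H$ largest numbers above $y^i$, or all of them if there are fewer. It does the same with the smallest numbers below $y^i$. Its output $z^i$ is a weighted average of the remaining numbers, including $y^i$.

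**Assumption 3.** In every round the graph is $(2H+1)$-robust, each cooperative agent has at most $H$ Byzantine in-neighbors, and each retained number has weight at least $\nu>0$.

The initial parameters are deterministic. Write $\alpha_t=\alpha_{x,t}$ for the step size, $(u_t,u_t')$ for the features of $\xi_t$, and $e_t=u_t/\|u_t\|$. At time $t$, agent $i$ performs the following steps.

1. **Actor update.** With $\mathrm{Proj}$ the Euclidean projection,
$$\theta^i_{t+1}=\mathrm{Proj}_{\Theta^i}(\theta^i_t+\alpha_{\theta,t}Y^i_t),\qquad Y_t^i=\delta_t^i\,\nabla\log\pi^i(a^i_t|s_t;\theta^i_t),$$
where $\delta^i_t=f(s_t,a_t)^T\lambda^i_t+(\gamma\phi(s_{t+1})-\phi(s_t))^Tv^i_t$.
2. **Local update.** For $x\in\{v,\lambda\}$, transmit
$$\tilde x^i_t=x^i_t+\alpha_t\big(r^i(s_t,a_t)+(u'_t-u_t)^Tx^i_t\big)u_t.$$
3. **Consensus update.** Apply a trimming round to the numbers $y^j_t=e_t^T\tilde x^j_t$. With output $z_t^i$, set
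$$x^i_{t+1}=x^i_t+(z^i_t-e_t^Tx^i_t)\,e_t.$$

This is Algorithm 2 of FLLG. They trim the numbers $(y^j_t-e_t^Tx^i_t)/(\alpha_t\|u_t\|)$, and an increasing affine change of variable does not affect which numbers are discarded.

**Assumption 4.** Each of the three step-size sequences is deterministic and positive, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$. Moreover, $\alpha_{\theta,t}=o(\alpha_{v,t})$ and $\alpha_{\theta,t}=o(\alpha_{\lambda,t})$.

## 4 Convergence Results

For $y\in\mathbb R^n$, let $\bar y$ be its mean, $y_\perp=y-\bar y\mathbf 1$, and $\operatorname{osc}y=\max_i y^i-\min_i y^i$. Let $\bar x_t$ be the mean of the cooperative parameters. Let $X_t$ be the matrix with rows $(x^i_t-\bar x_t)^T$, and let $D_t$ be its Frobenius norm.

Given a step-size sequence and $T\in(0,1]$, the *window* starting at $t$ is $\mathcal I=\{t,\dots,t'-1\}$, where $t'$ is the first time with $\sum_{k\in\mathcal I}\alpha_k\ge T$. This sum equals $T+o(1)$. Throughout, $o(1)$ refers to $t\to\infty$ with $T$ fixed.

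The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. They may depend on the fixed data, including $\bar r$ and $\pi_*^-$. They do not depend on $t$, $T$, $\sigma$ or the rest of the attack.

### 4.1 Consensus

Robustness makes trimming contract the range.

**Lemma 2.** *Under Assumption 3, every output of a trimming round lies in $[\min_i y^i,\max_i y^i]$. Suppose that rounds $k=0,\dots,n-1$ have inputs $y_k$ and outputs $z_k$, and that $\operatorname{osc}(y_{k+1}-z_k)\le\eta$ for each such $k$. Then*
$$\operatorname{osc}y_n\le(1-\nu^n/2)\operatorname{osc}y_0+n\eta.$$

Section 5 shows that this is not enough, so we add a hypothesis.

**Assumption 5.** For each $x\in\{v,\lambda\}$, at least one of the following holds.

- **(a)** Any two feature vectors $u$ are parallel or orthogonal.
- **(b)** There is a constant $\rho<1$ with $\|z_{t,\perp}\|\le\rho\|y_{t,\perp}\|$ for all $t$.

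Case (a) includes tabular features and state aggregation. Case (b) is the contraction that FLLG take from their spectral-radius lemma and on which their consensus proof depends. It does not follow from Assumption 3, but it does hold in two natural settings.

**Lemma 3.** *Under Assumption 3, case (b) holds for all features and all attacks in each of these settings:*

1. *the graph is complete and each agent weights its retained numbers equally;*
2. *step 3 uses $jn$ successive trimming rounds in place of one, where $\sqrt n\,(1-\nu^n/2)^j<1$.*

The extra rounds in the second setting exchange only scalars.

**Lemma 4.** *Under Assumptions 1–5, almost surely $D_t\to0$ and, for every $T$,*
$$\sum_{k\in\mathcal I}D_k\le K\sigma T+o(1).$$

### 4.2 Critic, Team-average Reward and Actor

**Theorem 5.** *Under Assumptions 1–5, the following holds almost surely for $x\in\{v,\lambda\}$ and all $i,j\in\mathcal N^+$:*
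$$\sup_t\|x^i_t\|<\infty,\qquad x_t^i-x_t^j\to0,\qquad\limsup_{t\to\infty}\|x^i_t-x_{\pi_{\theta_t}}\|\le K\sigma.$$

**Proof Sketch.** Across a window, $\bar x_t$ takes one Euler step of length $T$ for the stable system $\dot x=A_\pi x+b_\pi$, for some policy $\pi$. By Lemma 4, the attack displaces this step by at most $K\sigma T+o(1)$.

For $\eta>0$, let $\mathcal R_\eta$ be the set of points $\theta$ that admit a nonempty finite sequence of solution arcs of (2) with the following properties. Each arc lasts at least $1/\eta$. The first starts within $\eta$ of $\theta$, each later arc starts within $\eta$ of the end of the previous one, and the last ends within $\eta$ of $\theta$. The *chain recurrent set* is $\mathcal R=\bigcap_\eta\mathcal R_\eta$.

By a *radius* we mean a finite deterministic function $\varrho(\sigma)$, independent of the attack, with $\varrho(\sigma)\to\varrho(0)=0$ as $\sigma\to0$.

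**Theorem 6.** *Let Assumptions 1–5 hold.*

1. *There is a radius $\varrho$ such that $\limsup_t\operatorname{dist}(\theta_t,\mathcal R)\le\varrho(\sigma)$ almost surely.*
2. *Let $\theta^*$ be a locally asymptotically stable equilibrium of (2), and let $Q$ be a compact subset of its basin. There is a radius $\varrho$ such that*
$$\limsup_t\|\theta_t-\theta^*\|\le\varrho(\sigma)$$
*almost surely on the event that $\theta_t\in Q$ infinitely often. If $\theta^*$ attracts all solutions, the bound holds with probability one.*

**Proof Sketch.** The window argument shows that late pieces of the actor trajectory solve (2) up to an error $K\sigma$. By compactness, they are close to true solutions when $\sigma$ is small.

**Remark 7.** Besides Assumption 5, our statements differ from those of FLLG in three ways.

- **The equilibrium.** Their actor theorem asserts unconditional convergence near a stable equilibrium. Some qualification is necessary: with zero rewards $h\equiv0$, and no equilibrium is asymptotically stable. We also do not claim that $h$ is a gradient, so we do not call the equilibria local maximizers.
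- **The step sizes.** They write $\alpha_{\theta,t}=o(\alpha_{v,t}+\alpha_{\lambda,t})$ and use it to mean that the actor is slower than both estimates. Assumption 4 states that meaning. The two conditions agree when $\alpha_{v,t}$ and $\alpha_{\lambda,t}$ are comparable. Our proofs of consensus and boundedness use neither.
- **What is gained.** The error bound $K\sigma$ depends only on the data, whereas theirs is a limit along the trajectory. We need neither aperiodicity nor a rate for the Byzantine policies, and we count Byzantine agents per neighborhood.

## 5 A Counterexample

**Theorem 8.** *There is an instance with a fixed $(2H+1)$-robust graph, $H$ Byzantine agents in total, equal weights and $\sigma=0$ that satisfies Assumptions 1–4 and all the assumptions FLLG make for their Algorithm 2, and in which:*

1. *the disagreement between cooperative critics is unbounded on every sample path;*
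2. *$\Theta=[-1,1]^n$ and $(1,\dots,1)$ is globally asymptotically stable for (2), but almost surely some cooperative agent has $\theta^i_t=-1$ infinitely often.*

Thus consensus and boundedness both fail. Some actor also keeps returning to the point farthest from its equilibrium value, although FLLG conclude that the attack is harmless when rewards are identical.

**Proof.** The integers $k\ge3$ and $H$, and the number $\alpha_0>0$, are chosen below.

*The network.* The cooperative agents form three cliques $\mathsf A,\mathsf B,\mathsf C$ of size $2H+1$, in cyclic order. Each cooperative agent also hears $H+1$ fixed members of the next clique and all $H$ Byzantine agents. The Byzantine agents hear everyone.

Let $Z$ be a nonempty set that is not $(2H+1)$-reachable. If $Z$ contains a Byzantine agent, it omits at most $2H$ nodes. Otherwise, each member of $Z$ has at most $H$ cooperative in-neighbors outside $Z$. In that case, whenever $Z$ meets a clique, it contains a majority of that clique and meets the next one. So it contains a majority of all three cliques, and hence more than $2H$ nodes. Any two sets of these two kinds intersect, so the graph is $(2H+1)$-robust.

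*The environment.* The states are $0,\dots,4k-1$, and $s_0=0$. Regardless of the actions, $s$ moves to $s+1$ modulo $4k$, except that $0$ moves to $1$ or $2$ with equal probability. This chain is irreducible and aperiodic. Put
$$\phi(s)=\varphi_{\lfloor s/k\rfloor},\qquad\varphi_l=\big(\cos\tfrac{l\pi}4,\ \sin\tfrac{l\pi}4\big)^T,\qquad\gamma=\tfrac12.$$
Every agent has actions $\{0,1\}$. Byzantine agents choose uniformly. Cooperative agent $i$ chooses $1$ with probability $1/(1+e^{-\theta^i})$, where $\theta^i\in[-1,1]$. All cooperative rewards equal $r=1+\sum_{i\in\mathcal N^+}a^i$.

Take the scalar feature $f=r$ and $\lambda_0^i=1$, and let the Byzantine agents report $\lambda=1$. Then $\lambda^i_t=1$ for all $t$. The step sizes are $\alpha_{v,t}=\alpha_{\lambda,t}=\alpha_0(t+1)^{-2/3}$ and $\alpha_{\theta,t}=(t+1)^{-1}$.

*Two moves.* The members of a clique start with equal critics and are treated alike, so their critics stay equal. The attackers *hold* a clique by sending it its own transmitted vector. They *push* it by sending the transmitted vector of the next clique. If the two cliques have different projected values, trimming removes $H$ copies of the next clique's value and leaves $3H+2$ numbers. For clique $\mathsf A$ this gives
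$$z^{\mathsf A}=(1-\kappa)y^{\mathsf A}+\kappa y^{\mathsf B},\qquad \kappa=\frac1{3H+2}\ \text{ (hold)},\qquad\kappa=\frac{H+1}{3H+2}\ \text{ (push)},$$
and the formula is trivially true when $y^{\mathsf A}=y^{\mathsf B}$. Therefore
$$v^{\mathsf A}_{t+1}=v_t^{\mathsf A}+\kappa\,u_tu_t^T(v_t^{\mathsf B}-v_t^{\mathsf A})+\alpha_{v,t}\Big(r+(u_t'-u_t)^T\big((1-\kappa)v_t^{\mathsf A}+\kappa v_t^{\mathsf B}\big)\Big)u_t,$$
and likewise for the other cliques. The differences
$$w=(w_1,w_2)=(v^{\mathsf C}-v^{\mathsf A},\ v^{\mathsf B}-v^{\mathsf A})\in\mathbb R^4$$
evolve linearly. The last term of the update changes their one-step matrix by $O(\alpha_0)$.

*The attack.* A *period* consists of two laps of the state cycle. During the first lap, push $\mathsf C$. During the second, push $\mathsf A$ whenever the feature is $\varphi_0$ or $\varphi_2$. Hold in all other cases. At the end of the period, rename $\mathsf C,\mathsf A,\mathsf B$ as $\mathsf A,\mathsf B,\mathsf C$. This preserves the cyclic order.

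Let $\alpha_0\to0$, then $H\to\infty$, then $k\to\infty$. In the limit, held cliques do not move. A run of pushes along $\varphi_l$ multiplies the difference between the pushed clique and the next one by $P_l=I-\varphi_l\varphi_l^T$. So the first lap replaces $w_1$ by $Pw_1$, where $P=P_3P_2P_1P_0$. The second lap moves $v^{\mathsf A}$ to $v^{\mathsf B}$, because $P_2P_0=0$. After renaming, the period acts by
$$M(w_1,w_2)=(w_2-Pw_1,\ w_2-Pw_1).$$
The convergence to $M$ is uniform over periods and sample paths.

The four projections reverse the vector $q=(1,1)$:
$$(1,1)\mapsto(0,1)\mapsto(-\tfrac12,\tfrac12)\mapsto(-\tfrac12,0)\mapsto(-\tfrac14,-\tfrac14).$$
Also $P\varphi_0=0$. Thus $M$ has the eigenvector $(q,q)$ with eigenvalue $5/4$, the eigenvector $(\varphi_0,\varphi_0)$ with eigenvalue $1$, and a two-dimensional kernel.

*Divergence.* Use the maximum norm in this eigenbasis. For $\beta\in(0,1]$, consider the cone of vectors whose $(q,q)$-coordinate $m$ is positive and whose other coordinates are at most $\beta m$ in absolute value. Fix $\beta$ so small that $\varphi_0^Tw_2\ge m/2$ on the cone. Choose $k$, then $H$, then $\alpha_0$, so that every period matrix is within $\beta/8$ of $M$ in operator norm.

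Starting in the cone, one period produces a leading coordinate of at least $9m/8$ and other coordinates of at most $9\beta m/8$ in absolute value. So the cone is preserved. Start from $v^{\mathsf A}=0$ and $v^{\mathsf B}=v^{\mathsf C}=q$. After $j$ periods, at a time $t\le8kj$,
$$\varphi_0^T(v_t^{\mathsf B}-v_t^{\mathsf A})\ge\tfrac12(9/8)^j.$$
This proves the first claim.

*The actor.* The score $\nabla\log\pi^i$ equals $a^i-\mathbb E a^i$. Under $\mu_{\pi_\theta}$ the states are independent of the actions, so $h^i(\theta)=\operatorname{Var}(a^i)>0$. Hence $(1,\dots,1)$ is globally asymptotically stable.

At the time $t$ above, some agent $i$, determined by $\mathcal F_t$, has $|\varphi_0^Tv^i_t|\ge\frac14(9/8)^j$. Since $k\ge3$, its error is $\delta^i_t=r-\frac12\varphi_0^Tv_t^i$. For large $j$, the sign of $\delta_t^i$ does not depend on the actions, and $\alpha_{\theta,t}|\delta^i_t|>8$.

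Each action of agent $i$ has probability above $1/4$. The two scores have opposite signs and absolute values above $1/4$. So $\theta^i_{t+1}=-1$ with conditional probability above $1/4$. Adapted events whose conditional probabilities are bounded below occur infinitely often almost surely. There are finitely many agents, so the second claim follows. ∎

The faulty step in FLLG is the inequality $\|Cy\|\le\|y\|$ for a row-stochastic matrix $C$ and $y\perp\mathbf 1$, used in their spectral-radius lemma. In the network above, with $H$ large, pushing $\mathsf A$ takes the clique values $(0,1,-1)$ to nearly $(\frac13,1,-1)$. This increases both the norm and the variance.

## 6 Conclusion

Network robustness alone does not make projection-based consensus stable. Stability is restored by orthogonal feature directions, by a complete graph with equal weights, or by a fixed number of extra scalar rounds. In each case, convergence follows from the same elementary argument over windows. Our counterexample takes $H$ large, and we have not determined whether one exists on a fixed graph with equal weights and $H=1$.

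## Appendix A. Proofs of the Results in Section 4

We first make a reduction. Fix $t_0$. At each time $t\ge t_0$ when the entrywise inequality $\pi^-_t\ge\pi_*^-/2$ fails, replace $\pi^-_t$ by $\pi^-_*$. This changes the run only on an event whose probability tends to zero as $t_0\to\infty$. We may therefore assume that, for all $t\ge t_0$,
$$\pi_t\in\Pi=\{\text{joint policies with all entries at least }p_0\}.$$
Here $p_0>0$ does not depend on $t_0$. The set $\Pi$ is compact and convex and contains every $\pi_\theta$.

### A.1 Consensus

**Proof (Lemma 2).** At most $H$ received numbers exceed $\max_i y^i$, since all such numbers are Byzantine. They are therefore discarded. The minimum is symmetric.

Trimming commutes with adding a constant. So we may assume that the entries of $y_0$ lie in $[0,R]$, where $R=\operatorname{osc}y_0$, and that those of $y_{k+1}-z_k$ lie in $[0,\eta]$. The entries of $y_k$ then lie in $[0,R+k\eta]$. Consider the disjoint sets of cooperative agents
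$$U_k=\{i:y^i_k>R+k\eta-\nu^kR/2\},\qquad L_k=\{i:y^i_k<\nu^kR/2\}.$$
An agent that retains the number of a cooperative agent outside $U_k$ is not in $U_{k+1}$, because that number has weight at least $\nu$. The same holds for $L_k$. Agents retain their own numbers, so neither set gains members.

If both sets are nonempty, robustness gives a member of one of them with $2H+1$ in-neighbors outside its set. At least $H+1$ of these are cooperative, and their numbers all lie on the same side of its own. It retains one of them and leaves the set. Hence $U_n$ or $L_n$ is empty, which gives the bound. ∎

**Proof (Lemma 3).** For the second setting, combine Lemma 2 with the inequalities $\|z_\perp\|\le\frac{\sqrt n}2\operatorname{osc}z$ and $\operatorname{osc}y\le2\|y_\perp\|$.

In the first setting $N\ge4H+1$, since otherwise the nodes split into two nonempty sets of size at most $2H$. Put $d=N-n\le H$ and $m=N-2H>2H$, and assume $\bar y=0$.

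Agent $i$ always retains the middle $m$ of its $N$ numbers. Their mean $\hat y^i$ lies between two averages of the sorted cooperative numbers: the average over ranks $H+1-d,\dots,N-H-d$, and the average over ranks $H+1,\dots,N-H$. Let $\chi$ be the midpoint of these two averages. It is a weighted mean of $y$ with weights at most $1/m$. By Cauchy–Schwarz, $\chi^2\le(\frac1m-\frac1n)\|y\|^2$, and
$$\|y-\chi\mathbf 1\|^2\le\frac nm\|y\|^2,\qquad(\hat y^i-\chi)^2\le\frac{d}{2m^2}\|y\|^2.$$

Any other retained number lies between $\hat y^i$ and $y^i$. If such numbers occur among both the top $H$ and the bottom $H$ ranks, then all retained numbers are equal. Otherwise there are at most $H$ of them. In either case $z^i=(1-\beta)\hat y^i+\beta y^i$ with $0\le\beta\le H/(m+H)\le\frac13$. Convexity gives
$$\|z_\perp\|^2\le\|z-\chi\mathbf 1\|^2\le\frac nm\Big(\frac d{2m}+\frac13\Big)\|y\|^2\le\Big(2-\frac dm\Big)\Big(\frac d{2m}+\frac13\Big)\|y\|^2\le\frac78\|y\|^2.$$
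The last step holds because the product is increasing in $d/m$ on $[0,\frac12]$. ∎

Centering and averaging steps 2 and 3 of the algorithm gives
$$X_{t+1}=X_t(I-e_te_t^T)+z_{t,\perp}e_t^T,\qquad\|y_{t,\perp}-X_te_t\|\le K\alpha_t(\sigma+D_t),\tag{3}$$
$$\bar x_{t+1}=\bar x_t+\alpha_t\big(A(\xi_t)\bar x_t+b(\xi_t)\big)+(\bar z_t-\bar y_t)e_t.\tag{4}$$
By (3) and the first part of Lemma 2,
$$\|z_{t,\perp}\|+|\bar z_t-\bar y_t|\le K\operatorname{osc}y_t\le K(D_t+\alpha_t\sigma).\tag{5}$$

**Proof (Lemma 4).** By irreducibility, there is an $\ell$ such that from every state some feasible path of $\ell$ steps uses each state-action pair at least $n$ times. Cut time into blocks of length $\ell$. Let $g_j=1$ if block $j$ uses each pair at least $n$ times, and let $g_j=0$ otherwise. Since $\pi_t\in\Pi$, the conditional means $\bar g_j=\mathbb E(g_j|\mathcal F_{j\ell})$ are bounded below by a positive constant once $j\ell\ge t_0$.

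Put $t=j\ell$. By (3) and (5), $D_k\le K(D_t+\alpha_t\sigma)$ throughout block $j$. The errors in (3) are therefore at most $\eta=K\alpha_t(\sigma+D_t)$ there. We claim that a suitable norm $W_j$ of $X_{j\ell}$ satisfies
$$W_{j+1}\le(1-cg_j)W_j+K\alpha_{j\ell}(\sigma+W_j).\tag{6}$$

*Case (a).* Up to sign, the directions $e_k$ come from one orthonormal basis. Signs do not matter, because the trimming rule is symmetric. Let $W_j=\sum_e\operatorname{osc}(X_te)$, summed over this basis. This is a norm on matrices whose columns sum to zero.

By (3), step $k$ changes only the vector $X_ke_k$ among the vectors $X_ke$, and raises its oscillation by at most $2\eta$. If $g_j=1$, every basis direction is used at least $n$ times. Lemma 2 then gives (6).

*Case (b).* Let $W_j=D_t$ and $\omega_k=\|X_ke_k\|$. By convexity,
$$\|z_{k,\perp}\|^2\le(\rho\omega_k+\eta)^2\le\rho\omega_k^2+\eta^2/(1-\rho).$$
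Pythagoras' theorem in (3), summed over the block, gives
$$D_{t+\ell}^2\le D_t^2-(1-\rho)\sum_k\omega_k^2+K\eta^2.$$
Step $k$ moves $X_k$ by at most $2\omega_k+\eta$. Hence $\|X_te\|\le2\sum_k\omega_k+\ell\eta$ for every direction $e$ used in the block. If $g_j=1$, all feature directions are used. They span, so $D_t^2\le K(\sum_k\omega_k^2+\eta^2)$. Thus $D_{t+\ell}^2\le(1-cg_j)D_t^2+K\eta^2$, and taking square roots gives (6).

*Conclusion.* Square (6) and take expectations. For large $j$,
$$\mathbb EW_{j+1}^2\le(1-c)\,\mathbb EW_j^2+K\sigma^2\alpha_{j\ell}^2,$$
so $\sum_j\mathbb EW_j^2<\infty$. Almost surely, then, $W_j\to0$ and the $L^2$-bounded martingale $\sum_j(g_j-\bar g_j)W_j$ converges. In particular $D_t\to0$. Rearranging (6) gives
$$(c\bar g_j-K\alpha_{j\ell})W_j\le W_j-W_{j+1}-c(g_j-\bar g_j)W_j+K\sigma\alpha_{j\ell}.$$
Sum over the blocks that meet $\mathcal I$. The telescoping and martingale terms are $o(1)$, and the step sizes sum to at most $T+o(1)$. So $\sum_jW_j\le K\sigma T+o(1)$. The bound on $D_k$ within each block finishes the proof. ∎

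### A.2 Critic, Team-average Reward and Actor

**Proof (Theorem 5).** Consensus is part of Lemma 4, so it suffices to treat $\bar x_t$. By (1) and compactness, $\|I+TA_\pi\|\le1-cT$ for all $\pi\in\Pi$ and all small $T$.

By (5) and Lemma 4, the last terms of (4) have total norm at most $K\sigma T+o(1)$ over a window. Put $B_t=1+\sigma+\|\bar x_t\|$. For large $t$, Gronwall's inequality gives
$$\|\bar x_k-\bar x_t\|\le KTB_t\qquad(t\le k\le t').\tag{7}$$
Sum (4) over the window, use (7) to replace $\bar x_k$ by $\bar x_t$, and apply Lemma 9. With $\pi=\pi_{\mathcal I}$ the policy from that lemma, we obtain for large $t$
$$\big\|\bar x_{t'}-(I+TA_\pi)\bar x_t-Tb_\pi\big\|\le K\sigma T+KT^2B_t.\tag{8}$$

*Boundedness.* By (8),
$$\|\bar x_{t'}\|\le(1-cT+KT^2)\|\bar x_t\|+KT(1+\sigma).$$
For a small fixed $T$, this bounds $\bar x_t$ at the ends of consecutive windows. By (7), $B=\sup_tB_t$ is finite.

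*Convergence.* The vectors $Y_t$ are now bounded. Since $\alpha_{\theta,t}=o(\alpha_t)$, the actor moves by $o(1)$ over a window. Hence $\pi_{\mathcal I}-\pi_{\theta_k}\to0$, uniformly for $t\le k\le t'$. Put $E_t=\|\bar x_t-x_{\pi_{\theta_t}}\|$. Substituting $b_\pi=-A_\pi x_\pi$ in (8) and using the uniform continuity of $x_\pi$ on $\Pi$ gives
$$E_{t'}\le(1-cT)E_t+K\sigma T+KT^2B+o(1).$$
Iterate over consecutive windows and use (7) inside them. The result is $\limsup_tE_t\le K\sigma+KTB$. Now let $T\to0$. ∎

**Proof (Theorem 6).** Windows now refer to $\alpha_t=\alpha_{\theta,t}$. By Theorem 5, we can choose $\varepsilon=K\sigma$ so that, almost surely,
$$(1+\operatorname{diam}\Theta)\,\limsup_t\|Y_t-G(\xi_t,\theta_t)\|\le\varepsilon.$$
Projection is nonexpansive, so for every $w\in\Theta$,
$$\|\theta_{k+1}-w\|^2\le\|\theta_k-w\|^2+2\alpha_k\langle Y_k,\theta_k-w\rangle+\alpha_k^2\|Y_k\|^2.$$
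Sum this over a window, during which the actor moves by $O(T)$. Lemma 9 and the uniform continuity of $G$, $\pi_\theta$ and $\mu_\pi$ give
$$\tfrac12\|\theta_{t'}-w\|^2-\tfrac12\|\theta_t-w\|^2\le T\big(\langle h(\theta_t),\theta_t-w\rangle+\varepsilon+\omega(T)\big)+o(1),\tag{9}$$
where $\omega(T)\to0$ as $T\to0$.

Let $S_\varepsilon$ be the set of paths $\vartheta:[0,\infty)\to\Theta$ with Lipschitz constant at most $\max\|G\|+\varepsilon$ such that, at almost every time,
$$\frac{d}{d\tau}\,\tfrac12\|\vartheta-w\|^2\le\langle h(\vartheta),\vartheta-w\rangle+\varepsilon\qquad\text{for all }w\in\Theta.$$
Give paths the topology of locally uniform convergence. The integrated form of this inequality passes to limits, so $S_\varepsilon$ is compact by the Arzelà–Ascoli theorem. As $\varepsilon\downarrow0$, these sets decrease to $S_0$. For $\varepsilon=0$ the inequality says that $h(\vartheta)-\dot\vartheta$ is an outward normal, so $S_0$ is the set of solutions of (2).

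Interpolate the actor linearly, placing $\theta_t$ at time $\sum_{k<t}\alpha_k$. The time shifts of this path are precompact. Passing to the limit in (9), dividing by $T$ and letting $T\to0$ shows that their limit points at infinity lie in $S_\varepsilon$. We have proved:

> $(*)$ If $O$ is an open set of paths containing $S_0$, then for all sufficiently small $\sigma$, almost surely every sufficiently late shift lies in $O$.

The threshold for $\sigma$ is deterministic. Since $\Theta$ is bounded, it remains to show that each prescribed positive distance is achieved for all small $\sigma$.

*Part 1.* The closure of $\mathcal R_\eta$ lies in $\mathcal R_{2\eta}$. By compactness, any given neighborhood of $\mathcal R$ therefore contains some $\mathcal R_\eta$. Apply $(*)$ to the set of paths that stay at distance less than $\eta/2$ from some solution during $[0,2/\eta]$.

Let $\theta$ be a limit point of the actor. Choose two late times, at least $1/\eta$ apart, at which the interpolated path is within $\eta/2$ of $\theta$. Cut the interval between them into pieces with lengths in $[1/\eta,2/\eta]$. The solution arcs that approximate these pieces show that $\theta\in\mathcal R_\eta$.

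*Part 2.* Let $U$ be a small open ball about $\theta^*$ in $\Theta$, with closure in the basin. Enlarge $Q$ to contain this closure. By stability, there is an open neighborhood $U'$ of $\theta^*$ such that a solution which meets $U'$ stays in $U$ afterward. The solutions starting in $Q$ form a compact set, and each meets $U'$. So they all do by a common time $\tau>0$.

Apply $(*)$ to the open set
$$O=\{\vartheta:\ \vartheta(0)\notin Q\ \text{ or }\ \vartheta([\tau,2\tau])\subset U\}.$$
After a late visit to $Q$ at time $\tau_0$, the actor is in $U$ throughout $[\tau_0+\tau,\tau_0+2\tau]$. In particular, it is in $Q$ again at time $\tau_0+\tau$. By induction it stays in $U$ from then on. For the last assertion, take $Q=\Theta$. ∎

## Appendix B. Transition Frequencies over a Window

Fix one of the three step-size sequences. For a window $\mathcal I$, put
$$m_{\mathcal I}(\xi)=\frac1T\sum_{k\in\mathcal I}\alpha_k\mathbf 1\{\xi_k=\xi\}.$$
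Let $\pi_{\mathcal I}(\cdot|s)$ be the average of the laws $\pi_k(\cdot|s)$, $k\in\mathcal I$, with weights proportional to $\alpha_k\mathbf 1\{s_k=s\}$. If the window does not visit $s$, use $\pi_t(\cdot|s)$. For $t\ge t_0$ we have $\pi_{\mathcal I}\in\Pi$.

**Lemma 9.** *Under Assumptions 1 and 4, almost surely $m_{\mathcal I}-\mu_{\pi_{\mathcal I}}\to0$ as $t\to\infty$, for every $T$.*

**Proof.** For each $(s,a,s')$, the martingale
$$\sum_k\alpha_k\Big(\mathbf 1\{\xi_k=(s,a,s')\}-\mathbf 1\{s_k=s\}\,\pi_k(a|s)\,p(s'|s,a)\Big)$$
is bounded in $L^2$, so it converges almost surely. Writing $m_{\mathcal I}(s)$ for the first marginal, we get
$$m_{\mathcal I}(s,a,s')=m_{\mathcal I}(s)\,\pi_{\mathcal I}(a|s)\,p(s'|s,a)+o(1).$$
The first and last marginals of $m_{\mathcal I}$ agree up to $o(1)$, because summation by parts gives
$$\Big|\sum_{k\in\mathcal I}\alpha_k\big(\mathbf 1\{s_{k+1}=s\}-\mathbf 1\{s_k=s\}\big)\Big|\le\alpha_t+\alpha_{t'}+\sum_{k\in\mathcal I}|\alpha_{k+1}-\alpha_k|=o(1).$$
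So at any limit point $(m,\pi)$ of $(m_{\mathcal I},\pi_{\mathcal I})$, the first marginal of $m$ is a stationary distribution for $\pi$. It must be $d_\pi$, and hence $m=\mu_\pi$. Compactness and the continuity of $\mu_\pi$ finish the proof. ∎
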